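# Sharp rates for the singular perturbation of control problems with mixed constraints

Claude

*Autonomous unpublished manuscript*

A mixed constraint \(0=b(t,x,u)\) is often viewed as the limit of the equation \(\epsilon\dot y=b(t,x,u)\). We determine how far trajectories of the perturbed system, with \(y\) bounded, can lie from those of the constrained system. The control set is assumed fixed and compact, the data Lipschitz in time and state, and the generalized velocity sets convex. An interiority hypothesis is imposed uniformly. The distance is then \(O(\epsilon^{1/2})\). Suppose also that the data are affine in the control, that \(b\) has Lipschitz derivatives, and that the control set is an \(r\)-convex and \(s\)-smooth body. The distance is then \(O(\epsilon^\alpha)\), where \(1/\alpha=1+1/s-1/r\). This exponent is best possible for every \(r\) and \(s\), both for trajectories and for the minimum cost of free endpoint problems.

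*Keywords:* optimal control; mixed constraints; singular perturbations; distance estimates; uniform convexity.

## 1. Introduction

Our subject is the problem

\[
(P)\quad\begin{cases}
\text{Minimize } h(x(0),x(1))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t))&\text{a.e. }t\in[0,1]\\
0=b(t,x(t),u(t))&\text{a.e. }t\in[0,1]\\
u(t)\in U&\text{a.e. }t\in[0,1]\\
(x(0),x(1))\in C,
\end{cases}
\]

in which \(x(t)\in\mathbb R^n\), \(U\subset\mathbb R^m\) and \(b\) takes values in \(\mathbb R^k\). Control functions are measurable maps \(u:[0,1]\to U\). For \(\epsilon\ge0\), an *\(\epsilon\)-process* is a pair \((x,u)\), consisting of a control function \(u\) and a solution \(x\) of \(\dot x=f(t,x,u)\), such that

\[
\Big|\int_0^t b(\theta,x(\theta),u(\theta))\,d\theta\Big|\le\epsilon\qquad\text{for all }t\in[0,1].\tag{1.1}
\]

A *process* is a \(0\)-process. For \(\epsilon>0\), (1.1) says that the solution of \(\epsilon\dot y=b\), \(y(0)=0\), stays in the unit ball. We write \((P_\epsilon)\) for the problem in which (1.1) replaces the constraint \(b=0\).

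De Pinho, Vinter & Zheng (2001), following Schwarzkopf (1976), studied the maximum principle for \((P)\) under two structural hypotheses (see also Clarke *et al.*, 2011). The sets \((f,b)(t,x,U)\) are convex, and \(b(t,x,U)\) contains a fixed ball about the origin. They motivate the form of their conditions by regarding \(b=0\) as the limit of \(\epsilon\dot y=b\), but this limit plays no part in their proof. We ask how fast the limit is attained under hypotheses of their kind.

One might expect an error of order \(\epsilon\). If the multiplier \(q\) of the mixed constraint has bounded variation, then (1.1) gives \(\int q\cdot b\,dt=O(\epsilon)\). Interiority, however, bounds only the size of \(q\). We show that, for control-affine data with \(b\) of class \(C^{1,1}\), the sharp order is \(\epsilon^\alpha\), where

\[
\frac1\alpha=1+\frac1s-\frac1r .\tag{1.2}
\]

Here \(r\in[2,\infty]\) measures the uniform convexity of \(U\), and \(s\in[1,2]\) the smoothness of its boundary. The extreme cases are as follows.

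| | arbitrary boundary | \(C^{1,1}\) boundary |
|---|---|---|
| \(U\) convex | \(\epsilon^{1/2}\) | \(\epsilon^{2/3}\) |
| \(U\) strongly convex | \(\epsilon^{2/3}\) | \(\epsilon\) |

Qualitative limit theorems for singularly perturbed control systems and inclusions are well known (Quincampoix & Zhang, 1995; Dontchev *et al.*, 1996; Veliov, 1997). Rates have been obtained under other hypotheses. Examples are the order \(\epsilon^{1/3}\) of Grammel (2003) for averaging, the results of Cannarsa & Mendico (2024) for Hamilton–Jacobi–Isaacs equations, and the optimal order \(\epsilon^{1/2}\) of Han & Jang (2023) in multiscale homogenization. Our \(\epsilon^{1/2}\) bound uses the customary averaging over short intervals, and we claim no novelty for that argument. The contribution is the exponent (1.2) and its sharpness, for which we know of no precedent.

The question can also be read as one about trajectories confined to the set \(\{y=0\}\). For state constraint sets with interior, an inward pointing condition and suitable regularity in time give linear \(L^\infty\) distance estimates (Bettiol *et al.*, 2012), although linear \(W^{1,1}\) estimates may fail (Bettiol *et al.*, 2010). For equality constraints we find that even the linear \(L^\infty\) estimate fails, and (1.2) replaces it.

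The proof reduces the estimate, by duality, to a bound on the oscillations of a family of pointwise Lagrange multipliers. A telescoping inequality and a stopping time argument of Calderón–Zygmund type provide this bound. Convexity and smoothness are paired as in the study of metric projections (Björnestål, 1979). That strong convexity can raise an order of approximation is familiar from Veliov (1989).

## 2. Preliminaries

We write \(|\cdot|\) for the Euclidean norm and for the length of an interval, and \(B\) for the closed unit ball. The conjugate exponents of \(r\) and \(s\) are \(r'\) and \(s'\). We use the conventions \(1/\infty=0\) and \(a^0=1\) for all \(a\ge0\). Thus (1.2) reads \(1/\alpha=1/r'+1/s\). The letters \(K\) and \(c\) denote positive constants which depend only on the data and may change from line to line.

A *convex body* is a compact convex set with nonempty interior. A *normal pair* \((w,\nu)\) of a convex body is a boundary point \(w\) together with a unit outward normal \(\nu\) at \(w\).

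**Definition 2.1** A convex body \(U\) is *\(r\)-convex*, \(2\le r\le\infty\), if

\[
|w-u|\le K\,(\nu\cdot(w-u))^{1/r}
\]

for all normal pairs \((w,\nu)\) and all \(u\in U\). It is *\(s\)-smooth*, \(1\le s\le2\), if

\[
|\nu-\nu_1|\le K|w-w_1|^{s-1}
\]

for all normal pairs \((w,\nu)\) and \((w_1,\nu_1)\).

Every convex body is \(\infty\)-convex and \(1\)-smooth. The case \(r=2\) is strong convexity, and \(s=2\) means that the boundary is of class \(C^{1,1}\). We include a proof of the following standard fact.

**Lemma 2.2** If \(U\) is \(s\)-smooth, then any two normal pairs satisfy

\[
|\nu-\nu_1|\le K(\nu\cdot(w-w_1))^{1/s'}.
\]

*Proof.* We may assume that \(s>1\) and \(\nu\ne\nu_1\). Put \(e=(\nu-\nu_1)/|\nu-\nu_1|\), so that \(\nu\cdot e=-\nu_1\cdot e=|\nu-\nu_1|/2\). Let \(\theta\ge0\). If \(w_1+\theta e\notin U\), the gradient of \(\operatorname{dist}(\cdot,U)\) there is a unit normal at a point within distance \(\theta\) of \(w_1\). Its inner product with \(e\) is therefore at most \(K\theta^{s-1}\). Integrating gives \(\operatorname{dist}(w_1+\theta e,U)\le K\theta^s\), whence

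\[
\nu\cdot(w-w_1)\ge\tfrac12\theta|\nu-\nu_1|-K\theta^s .
\]

Now maximize over \(\theta\ge0\). \(\square\)

We shall also use Filippov's theorem (see Vinter, 2000, Chapter 2).

**Theorem 2.3** Let \(F\) be a multifunction on \([0,1]\times\mathbb R^n\) with nonempty compact values in \(\mathbb R^n\), Lipschitz with constant \(K_F\) in the Hausdorff metric. For every absolutely continuous arc \(\xi\) there is a solution \(\tilde x\) of \(\dot x\in F(t,x)\) with \(\tilde x(0)=\xi(0)\) and

\[
\|\tilde x-\xi\|_\infty\le e^{K_F}\int_0^1\operatorname{dist}\big(\dot\xi(t),F(t,\xi(t))\big)\,dt .
\]

## 3. Main results

The hypotheses refer to a set \(X_0\) of initial states and a compact convex set \(X\subset\mathbb R^n\). We write \(z=(t,x)\) and \(Z=[0,1]\times X\).

**H1.** \(U\) is compact. The functions \(f\) and \(b\) are continuous, and locally Lipschitz in \(z\) uniformly in \(u\in U\). For every control function, the solutions of \(\dot x=f\) starting in \(X_0\) exist on \([0,1]\) and stay in \(X\).

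**H2.** There is \(\delta>0\) such that \(\delta B\subset b(z,U)\) for all \(z\in Z\).

**H3.** The set \(\Gamma(z):=\{(f(z,u),b(z,u)):u\in U\}\) is convex for all \(z\in Z\).

**H4.** \(U\) is an \(r\)-convex and \(s\)-smooth convex body, and

\[
f(z,u)=f_0(z)+G(z)u,\qquad b(z,u)=b_0(z)+D(z)u,
\]

where \(f_0,G\) are Lipschitz on \(Z\) and \(b_0,D\) have Lipschitz derivatives on \(Z\).

Note that H4 implies H3.

**Theorem 3.1 (Distance estimate)** Assume H1–H3. There is a constant \(K\) such that the following hold for every \(\epsilon\in(0,1]\) and every \(\epsilon\)-process \((x,u)\) with \(x(0)\in X_0\).

(i) There is a process \((\tilde x,\tilde u)\) with \(\tilde x(0)=x(0)\) and \(\|\tilde x-x\|_\infty\le K\epsilon^{1/2}\).

(ii) If H4 also holds, the process can be chosen so that \(\|\tilde x-x\|_\infty\le K\epsilon^\alpha\), with \(\alpha\) given by (1.2).

The theorem covers stiff approximations of differential algebraic systems. Take \(u=(y,v)\in U\), where \(y\) is the algebraic variable. Every solution of \(\dot x=f\), \(\epsilon\dot y=b\) is then an \((\epsilon\operatorname{diam}U)\)-process. No stability of the fast equation is needed.

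**Corollary 3.2** Assume H1–H3. Let \(h\) be locally Lipschitz, \(C\subset X_0\times\mathbb R^n\) and \(\inf(P)<\infty\). Suppose that, for some \(K_0\ge0\), all processes starting in \(X_0\) satisfy

\[
h(x(0),x(1))+K_0\operatorname{dist}\big((x(0),x(1)),C\big)\ge\inf(P).\tag{3.1}
\]

(This is automatic if \(C=X_0\times\mathbb R^n\).) Then \(0\le\inf(P)-\inf(P_\epsilon)\le K\epsilon^{1/2}\) for \(0<\epsilon\le1\). Under H4 the upper bound improves to \(K\epsilon^\alpha\).

*Proof.* Every process is an \(\epsilon\)-process, which gives the lower bound. Given a feasible pair for \((P_\epsilon)\), apply (3.1) to the process supplied by Theorem 3.1. This gives the upper bound. \(\square\)

**Theorem 3.3 (Sharpness)** Let \(2\le r\le\infty\) and \(1\le s\le2\). In the class of data satisfying H1–H4, the exponent \(\alpha\) cannot be increased in Theorem 3.1 or in Corollary 3.2. If \(r<\infty\), the following more precise statements hold, with \(k=1\).

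(a) There is a system with \(f\) and \(b\) independent of \((t,x)\) which has, for every small \(\epsilon\), an \(\epsilon\)-process at distance at least \(c\epsilon^\alpha\) from all processes with the same initial state.

(b) There is a problem with free right endpoint for which \(\inf(P)-\inf(P_\epsilon)\ge c\epsilon^\alpha/(\log\epsilon)^2\) for all small \(\epsilon\).

Our first example proves Theorem 3.3. In all the examples \(X_0=\{0\}\) and \(C=\{0\}\times\mathbb R^n\).

**Example 1** If \(r=s=2\), take \(U\) to be the unit disc, \(f=b=u_2\) and cost \(x(1)\). Every process has \(x\equiv0\), while \(u_2\equiv-\epsilon\) gives an \(\epsilon\)-process with \(x(1)=-\epsilon\). The assertion for \(r=\infty\) follows from those for finite \(r\), since every body is \(\infty\)-convex and \(\alpha\) depends continuously on \(1/r\).

There remains the case \(s<r<\infty\). Write \(v^\pm=\max\{\pm v,0\}\), and let \(Q\) be the convex set \(\{(v,\beta)\in\mathbb R^2:\beta\le-(v^+)^{r/s}\}\). Define the nonnegative convex functions

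\[
\psi(v,\beta)=\begin{cases}\operatorname{dist}((v,\beta),Q)^s&\text{if }s>1,\\ \max\{\beta+(v^+)^r,\ -\beta+(v^-)^r\}&\text{if }s=1,\end{cases}
\]

\[
g(v,\beta)=(v^2+\beta^2)^{r/2}+\psi(v,\beta),\qquad \Psi(u)=g(u_1,u_2)+u_3^2 .
\]

Take \(U=\{u\in\mathbb R^3:\Psi(u)\le1\}\) and \(b=u_2\). The origin is interior to \(U\), so H2 holds.

The normals to \(U\) at a boundary point \(w\) are the positive multiples of the subgradients \(\zeta\) of \(\Psi\) at \(w\), and these satisfy \(c\le|\zeta|\le K\). Uniform convexity of the \(r\)th power of the Euclidean norm, and of \(u_3^2\), gives

\[
0\ge\Psi(u)-\Psi(w)\ge\zeta\cdot(u-w)+c|u-w|^r\qquad(u\in U).
\]

So \(U\) is \(r\)-convex. If \(s>1\), then \(\nabla\psi=s|e|^{s-2}e\), where \(e\) is the identity minus the projection onto \(Q\). This gradient is Hölder continuous with exponent \(s-1\). So \(U\) is \(s\)-smooth.

Let \(\sigma>0\) be small and put \(\beta=\frac12\sigma^{r/s}=o(\sigma)\). If \(s=1\), then \(\psi(\pm\sigma,0)=\sigma^r\) and \(\psi(\pm\sigma,\mp\beta)=\sigma^r/2\). If \(s>1\), then

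\[
\psi(\pm\sigma,\mp\beta)\le2^{-s}\sigma^r,\qquad\psi(\sigma,0)\ge(1-o(1))\sigma^r.
\]

The last bound holds because \(Q\) lies below its tangent line at \(v=\sigma\), whose slope tends to zero. The top of \(U\) is the graph of the concave function \(T=\sqrt{1-g}=1-g/2+O(g^2)\). In both cases we obtain

\[
T(\sigma,-\beta)+T(-\sigma,\beta)\ge T(\sigma,0)+T(-\sigma,0)+c\sigma^r.\tag{3.2}
\]

Choose \(a_\pm\) so that \(v=\pm\sigma\) maximizes \(a_\pm v+T(v,0)\). Since \(1-2|v|^r\le T(v,0)\le1\), concavity gives \(|a_\pm|\le K\sigma^{r-1}\). Put \(\ell=\sigma^{r-1}\). Let \(a_\sigma\) be the piecewise linear function of period \(5\ell\) with values \(0,a_+,a_+,a_-,a_-,0\) at \(0,\ell,\dots,5\ell\). Its supremum norm and Lipschitz constant are bounded independently of \(\sigma\).

Let \(\bar u(t)\) be a measurable maximizer of \(a_\sigma(t)u_1+u_3\) over \(U\cap\{u_2=0\}\), equal to \((\pm\sigma,0,T(\pm\sigma,0))\) on the two plateaux of each period. We *modify* a period by using \((\pm\sigma,\mp\beta,T(\pm\sigma,\mp\beta))\) on its plateaux instead. By (3.2), each modified period raises \(\int(a_\sigma u_1+u_3)\,dt\) by at least \(c\ell\sigma^r\). The integral of \(u_2\) over the period is still zero. Hence, however many periods are modified,

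\[
\Big|\int_0^tu_2\,d\theta\Big|\le\ell\beta\le\sigma^{r-1+r/s}=\sigma^{r/\alpha}.
\]

For (a), take \(\dot x=(u_1,u_3)\) and \(\sigma=\epsilon^{\alpha/r}\), and modify all complete periods in \([0,1]\). This gives an \(\epsilon\)-process \((x,u)\). For every process \((\tilde x,\tilde u)\), integration by parts yields

\[
c\epsilon^\alpha\le\int_0^1(a_\sigma,1)\cdot(\dot x-\dot{\tilde x})\,dt\le K\|x-\tilde x\|_\infty .
\]

For (b), put \(\sigma_i=2^{-i}\). For large \(i\), choose disjoint intervals \(J_i\subset[0,1]\) whose lengths lie in \([i^{-2}/2,i^{-2}]\) and are multiples of \(5\sigma_i^{r-1}\). Let \(a\) consist of whole periods of \(a_{\sigma_i}\) on \(J_i\), and vanish elsewhere. Then \(a\) is Lipschitz. Take \(\dot x=-a(t)u_1-u_3\) and cost \(x(1)\), so that \((P)\) is solved by pointwise maximization. Given \(\epsilon\), choose \(i\) with \(\sigma_i\le\epsilon^{\alpha/r}<2\sigma_i\) and modify the periods in \(J_i\). The result is an \(\epsilon\)-process whose cost is lower by at least \(c\sigma_i^r/i^2\). This proves (b), and Theorem 3.3. \(\square\)

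The next example shows that the order \(\epsilon^{1/2}\) occurs with polynomial data and a polyhedral control set, even when a minimizer has a constant multiplier.

**Example 2** Take \(U=[-1,1]^2\times[0,2]^2\), cost \(x_2(1)\), and

\[
\dot x_1=u_1,\qquad\dot x_2=u_3+u_4-x_1u_2,\qquad b=x_1-u_3+u_4 .
\]

H1–H4 hold with \(X=[-1,1]\times[-1,5]\), \(\delta=1\), \(r=\infty\) and \(s=1\). Along any process \(u_3+u_4\ge|x_1|\), so \(\inf(P)=0\). The zero process is a minimizer, and it satisfies the maximum principle with costate \((0,-1)\) and \(q\equiv0\).

Now let \(x_1\) be a sawtooth with slopes \(\pm1\) and amplitude \(a=1/(4N)\), where \(N\) is the least positive integer with \(a^2\le\epsilon\). Take \(u_2=\operatorname{sgn}x_1\) and \(u_3=u_4=0\). Then \(|\int_0^tb|\le a^2\) and the cost is \(-a/2\). By Corollary 3.2, \(\inf(P)-\inf(P_\epsilon)\) has exact order \(\epsilon^{1/2}\).

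The last example shows that continuous differentiability of \(b\) would not suffice in H4.

**Example 3** Let \(U\) be the strongly convex body \(\{u\in\mathbb R^2:|u_1|+|u|^2\le1\}\). Take cost \(x(1)\) and

\[
\dot x=-u_2,\qquad b=u_1-a(t),\qquad a(t)=\tfrac12t^M\sin(t^{2-M}),\quad M>5 .
\]

Then \(b\) is of class \(C^1\) and H1–H3 hold. Every process has \(u_2\le1-|a|/2\). Replacing the optimal control by \((0,1)\) on a short interval \([0,\tau]\) therefore lowers the cost by at least \(c\tau^{M+1}\). Integration by parts gives \(|\int_0^ta|\le K\tau^{2M-1}\) for \(t\le\tau\). Hence, for small \(\epsilon\),

\[
\inf(P)-\inf(P_\epsilon)\ge c\,\epsilon^{(M+1)/(2M-1)}.
\]

This exponent is less than \(2/3\), and tends to \(1/2\) as \(M\to\infty\).

We close the section with the application to equality state constraints \(\chi(x)=0\), where \(\chi:\mathbb R^n\to\mathbb R^k\) is continuously differentiable.

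**Corollary 3.4** Suppose that H1–H4 hold with \(b(t,x,u):=\nabla\chi(x)f(t,x,u)\). Let \(x\) be a trajectory of \(\dot x=f\), \(u\in U\), with \(x(0)\in X_0\), \(\chi(x(0))=0\) and \(\|\chi\circ x\|_\infty\le\epsilon\le1\). Then there is a trajectory \(\tilde x\) with \(\tilde x(0)=x(0)\), \(\chi\circ\tilde x\equiv0\) and \(\|\tilde x-x\|_\infty\le K\epsilon^\alpha\). The exponent cannot be increased.

*Proof.* Along trajectories starting at \(x(0)\) we have \(\chi(x(t))=\int_0^tb\), so Theorem 3.1 applies. For sharpness, adjoin to the system in Theorem 3.3(a) a state \(y\) with \(\dot y=b\), and take \(\chi=y\). \(\square\)

## 4. Proof of Theorem 3.1

Step 1 proves (i). Steps 2 and 3 reduce (ii) to an inequality involving pointwise Lagrange multipliers, which is proved in Steps 4–7.

Fix an \(\epsilon\)-process \((x,u)\) with \(x(0)\in X_0\), and put

\[
z(t)=(t,x(t)),\qquad Y(t)=\int_0^tb(z,u)\,d\theta,\qquad d=\epsilon^\alpha .
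\]

Then \(|Y|\le\epsilon\le d\le1\), and \(z\) is Lipschitz with constant \(K\).

**Step 1** For \(z\in Z\), let \(F(z)=\{v:(v,0)\in\Gamma(z)\}\). This set is nonempty and compact. We claim that

\[
\operatorname{dist}(v,F(z))\le K\operatorname{dist}((v,0),\Gamma(z)).\tag{4.1}
\]

Let \((v_1,\beta)\) be the point of \(\Gamma(z)\) nearest to \((v,0)\). We may assume \(\beta\ne0\). By H2, \(\Gamma(z)\) contains a point \((v_2,-\delta\beta/|\beta|)\). The convex combination which gives this point the weight \(|\beta|/(\delta+|\beta|)\) has the form \((v_3,0)\), with \(|v_3-v_1|\le K|\beta|\). It lies in \(\Gamma(z)\) by H3, which proves (4.1).

Since \(\Gamma\) is Lipschitz on \(Z\), (4.1) shows that \(F\) is too. Extend \(F\) by setting \(F(t,x)=F(t,\Pi x)\), where \(\Pi\) is the projection onto \(X\).

Let \(\tilde x\) solve \(\dot x\in F(t,x)\) with \(\tilde x(0)\in X_0\). Measurable selection gives a control function \(\tilde u\) with \(\dot{\tilde x}=f(t,\Pi\tilde x,\tilde u)\) and \(b(t,\Pi\tilde x,\tilde u)=0\). By H1 and uniqueness of solutions, \(\tilde x\) stays in \(X\). So \((\tilde x,\tilde u)\) is a process.

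In view of Theorem 2.3, a process with \(\tilde x(0)=x(0)\) and \(\|\tilde x-x\|_\infty\le K\kappa\) exists as soon as we find an absolutely continuous arc \(\xi\) with

\[
\xi(0)=x(0),\qquad\|\xi-x\|_\infty\le K\kappa,\qquad\operatorname{dist}(\dot\xi,F(t,\xi))\le K\kappa\ \text{ a.e.}\tag{4.2}
\]

Let \(\xi\) be the piecewise linear interpolant of \(x\) on the uniform grid of mesh \(1/N\), where \(N=\lceil\epsilon^{-1/2}\rceil\). On a grid interval, the mean of \((f,b)(z,u)\) is \((\dot\xi,\beta)\) with \(|\beta|\le2\epsilon N\). By H1 and H3, this mean lies within \(K/N\) of \(\Gamma(t,\xi(t))\) for every \(t\) in the interval. By (4.1), condition (4.2) holds with \(\kappa=\epsilon^{1/2}\). This proves (i).

**Step 2** From now on we assume H4. Put \(U_t=\{w\in U:b(z(t),w)=0\}\). It suffices to find a measurable selection \(\hat u(t)\in U_t\) with

\[
\max_t\Big|\int_0^t(u-\hat u)\,d\theta\Big|\le Kd.\tag{4.3}
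\]

Indeed, let \(\xi(t)=x(0)+\int_0^tf(z,\hat u)\,d\theta\). Then \(x(t)-\xi(t)=\int_0^tG(z)(u-\hat u)\,d\theta\), and integration by parts gives \(\|x-\xi\|_\infty\le Kd\). Since \(\dot\xi\in F(t,x(t))\), (4.2) holds with \(\kappa=d\).

For an interval \(I\) and an integrable function \(P:I\to\mathbb R^m\), define

\[
\Phi_I(P)=\int_I\Big(P(t)\cdot u(t)-\max_{w\in U_t}P(t)\cdot w\Big)dt .
\]

The primitives of the selections \(\hat u\) form a nonempty convex subset of \(C([0,1];\mathbb R^m)\). By the Hahn–Banach theorem, there is a vector measure \(\mu\) of norm at most one such that the infimum over \(\hat u\) of the left side of (4.3) equals

\[
\inf_{\hat u}\int_{[0,1]}\Big(\int_0^t(u-\hat u)\,d\theta\Big)\cdot d\mu(t)=\Phi_{[0,1]}(P),\qquad P(t)=\mu((t,1]).
\]

The equality displayed uses Fubini's theorem and measurable selection. The functional \(\Phi_{[0,1]}\) is continuous on \(L^1\). After mollifying \(P\), we need only prove that

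\[
\Phi_{[0,1]}(P)\le Kd\tag{4.4}
\]

for all Lipschitz \(P\) with \(\|P\|_\infty\le1\) and \(\|\dot P\|_{L^1}\le1\).

**Step 3** We normalize \(P\). Write \(D=D(z(t))\), and note that

\[
D(u(t)-w)=\dot Y(t)\qquad\text{for all }w\in U_t,\text{ a.e. }t.\tag{4.5}
\]

H2 implies \(2\delta|q|\le|D^Tq|\operatorname{diam}U\) for all \(q\in\mathbb R^k\). Hence \(q_0=(DD^T)^{-1}DP\) has supremum norm and variation at most \(K\). By (4.5), subtracting \(D^Tq_0\) from \(P\) lowers \(\Phi_{[0,1]}(P)\) by \(\int q_0\cdot\dot Y\,dt\), which is at most \(K\epsilon\). We may thus assume that \(DP=0\) and \(\|P\|_\infty+\|\dot P\|_{L^1}\le K\).

Put \(t_0=0\). Given \(t_i<1\), let \(\lambda_i=|P(t_i)|+d\). Let \(t_{i+1}\) be the first time at which \(\int_{t_i}^t|\dot P|=\lambda_i/4\), or \(1\) if there is no such time. The construction terminates, and \(\sum_i\lambda_i\le K\).

If \(|P(t_i)|\le d\), then \(|P|\le2d\) on \([t_i,t_{i+1}]\). Such intervals contribute at most \(Kd\) in total to the left side of (4.4). On any other interval \(J=[t_i,t_{i+1}]\), the function \(P/\lambda_i\), which we rename \(P\), satisfies

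\[
DP=0,\qquad\tfrac14\le|P|\le2,\qquad\int_J|\dot P|\,dt\le1.\tag{4.6}
\]

Since \(\Phi_J\) is positively homogeneous and \(\sum_i\lambda_i\le K\), it remains to show that (4.6) implies

\[
\Phi_J(P)\le Kd.\tag{4.7}
\]

We fix such \(J\) and \(P\). All times below belong to \(J\).

**Step 4** For every \(t\), choose a maximizer \(w(t)\) of \(P(t)\cdot w\) over \(U_t\), with \(w(\cdot)\) measurable. By H2, this convex programme has a Lagrange multiplier \(q(t)\). That is, \(w(t)\) maximizes \(P(t)\cdot w+q(t)\cdot b(z(t),w)\) over \(U\). Comparison with a point at which \(b=\delta q/|q|\) gives \(|q(t)|\le K\). We shall not need \(q\) to be measurable.

The vector

\[
\pi(t)=P(t)+D(z(t))^Tq(t)
\]

is an outward normal to \(U\) at \(w(t)\). Since \(DP=0\), we have \(\pi\cdot P=|P|^2\), and so \(1/4\le|\pi|\le K\). Define

\[
E(t,\tau)=\pi(t)\cdot(w(t)-w(\tau))+\pi(\tau)\cdot(w(\tau)-w(t)),
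\]

in which both terms are nonnegative. Define also

\[
\rho(t,\tau)=\Big|\int_t^\tau(1+|\dot P|)\,d\theta\Big|\le2,
\]

and write \(\rho(I)=\rho(t,\tau)\) if \(I=[t,\tau]\). We have

\[
|w(t)-w(\tau)|\le KE(t,\tau)^{1/r},\tag{4.8}
\]

\[
|q(t)-q(\tau)|\le K\big(E(t,\tau)^{1/s'}+\rho(t,\tau)\big).\tag{4.9}
\]

Inequality (4.8) follows from \(r\)-convexity. For (4.9), apply Lemma 2.2 to \(\nu=\pi/|\pi|\), and use

\[
\nu\cdot P\ge c,\qquad\pi=\frac{|P|^2}{\nu\cdot P}\,\nu,\qquad q=(DD^T)^{-1}D\pi .
\]

Put \(\zeta(t)=b_z(z(t),w(t))^Tq(t)\), a bounded function. Since \(b(z(t),w(t))=0\),

\[
\pi(t)\cdot(w(t)-w(\tau))=P(t)\cdot(w(t)-w(\tau))-q(t)\cdot b(z(t),w(\tau)).
\]

Since also \(b(z(\tau),w(\tau))=0\), and \(b_z\) is Lipschitz, Taylor's formula gives

\[
-q(t)\cdot b(z(t),w(\tau))\le\zeta(t)\cdot(z(\tau)-z(t))+K|\tau-t|\big(|\tau-t|+|w(\tau)-w(t)|\big).
\]

Interchange \(t\) and \(\tau\) and add. With \(E=E(t,\tau)\) and \(\rho=\rho(t,\tau)\), we obtain from (4.8)

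\[
E\le(\zeta(t)-\zeta(\tau))\cdot(z(\tau)-z(t))+K\rho\,(\rho+E^{1/r}).
\]

By Young's inequality, and since \(\rho\le2\) and \(r'\le2\),

\[
E\le2(\zeta(t)-\zeta(\tau))\cdot(z(\tau)-z(t))+K\rho^{r'}.\tag{4.10}
\]

This settles the case \(r=s=2\). There, (4.8) and (4.9) give \(|\zeta(t)-\zeta(\tau)|\le K(E^{1/2}+\rho)\), so (4.10) yields \(E\le K\rho^2\). By (4.9), \(q\) is absolutely continuous with variation at most \(K\). By (4.5),

\[
P\cdot(u-w)=\pi\cdot(u-w)-q\cdot\dot Y\le-q\cdot\dot Y,
\]

and integration by parts gives \(\Phi_J(P)\le K\epsilon\).

Henceforth \((r,s)\ne(2,2)\), so that

\[
\gamma:=1-r'/s'>0 .
\]

**Step 5** We now bound sums of values of \(E\). Put

\[
\Sigma=\int_J|u-w|\,dt,\qquad\omega=1+|\dot P|+|u-w|/\Sigma,
\]

omitting the last term if \(\Sigma=0\). Then \(\int_J\omega\le3\). For \(\Lambda\ge1\), call \(t\) *\(\Lambda\)-regular* if \(\int_I\omega\le\Lambda|I|\) for every subinterval \(I\) of \(J\) containing \(t\). By the Hardy–Littlewood maximal inequality, the points which are not \(\Lambda\)-regular form a set of measure at most \(6/\Lambda\).

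**Lemma 4.1** Let \(I_1,\dots,I_M\), with \(M\le N\), be nonoverlapping closed subintervals of \(J\) of positive length at most \(\ell\). Suppose that each \(I_i\) contains a \(\Lambda\)-regular point \(t_i\), and put \(e_i=\sup_{\theta\in I_i}E(t_i,\theta)\). Then

\[
\sum_{i=1}^Me_i\le K\Lambda\ell\,(N^{2-r'}+N\Sigma).
\]

*Proof.* If \(t\) is \(\Lambda\)-regular, then \(\rho(t,\theta)\le\Lambda|t-\theta|\), and (4.10) gives the crude bound

\[
E(t,\theta)\le K\Lambda|t-\theta|\qquad(\theta\in J).\tag{4.11}
\]

Let \(I=[t,\tau]\) have both endpoints \(\Lambda\)-regular. With the convention \(0/0=0\), put

\[
S(I)=\sup_{\theta\in I}\Big(\frac{E(t,\theta)}{\theta-t}+\frac{E(\theta,\tau)}{\tau-\theta}\Big).
\]

This is finite by (4.11). By (4.8), the oscillation of \(w\) on \(I\) is at most \(K(|I|S(I))^{1/r}\).

Write \(\phi=(1,f)\), so that \(\dot z=\phi(z,u)\), and define the bounded function

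\[
A(\theta)=\zeta(\theta)\cdot\phi(z(\theta),w(\theta)).
\]

Let \([\theta_1,\theta_2]\) be a nondegenerate subinterval of \(I\) sharing an endpoint with \(I\). By regularity of that endpoint, the mean of \(|u-w|\) over \([\theta_1,\theta_2]\) is at most \(\Lambda\Sigma\). Hence, for \(i=1,2\),

\[
\Big|\frac{z(\theta_2)-z(\theta_1)}{\theta_2-\theta_1}-\phi(z(\theta_i),w(\theta_i))\Big|\le K\big(|I|+\Lambda\Sigma+(|I|S(I))^{1/r}\big).
\]

Regularity also gives \(\rho(\theta_1,\theta_2)^{r'}\le\Lambda(\theta_2-\theta_1)\rho(I)^{r'-1}\). Moreover \(|I|\le|I|^{r'-1}\le\rho(I)^{r'-1}\). Dividing (4.10) by \(\theta_2-\theta_1\), we obtain

\[
\frac{E(\theta_1,\theta_2)}{\theta_2-\theta_1}\le2\big(A(\theta_1)-A(\theta_2)\big)+K\Lambda\big(\rho(I)^{r'-1}+\Sigma\big)+K(|I|S(I))^{1/r}.
\]

This holds trivially if \(\theta_1=\theta_2\). Apply it to \([t,\theta]\) and to \([\theta,\tau]\) and add, so that \(A(\theta)\) cancels. Then take the supremum over \(\theta\). By Young's inequality, \(K(|I|S(I))^{1/r}\le\frac12S(I)+K|I|^{r'-1}\). We conclude that

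\[
S(I)\le4\big(A(t)-A(\tau)\big)+K\Lambda\big(\rho(I)^{r'-1}+\Sigma\big).\tag{4.12}
\]

Number the intervals \(I_i\) from left to right, and sum (4.12) over the intervals \([t_i,t_{i+1}]\). The terms in \(A\) telescope. Since \(0\le r'-1\le1\), concavity gives \(\sum_i\rho(t_i,t_{i+1})^{r'-1}\le2N^{2-r'}\). Therefore

\[
\sum_{i<M}S([t_i,t_{i+1}])\le K\Lambda(N^{2-r'}+N\Sigma).
\]

For \(1<i<M\) we have \(I_i\subset[t_{i-1},t_{i+1}]\), and so

\[
e_i\le\ell\big(S([t_{i-1},t_i])+S([t_i,t_{i+1}])\big).
\]

Finally, \(e_1,e_M\le K\Lambda\ell\) by (4.11). The lemma follows. \(\square\)

**Step 6** Next we estimate \(\Phi_I(P)\) on a closed subinterval \(I\) by freezing the multiplier. Fix \(t\in I\) and put \(e=\sup_{\theta\in I}E(t,\theta)\). For almost every \(\theta\in I\), (4.5) gives

\[
P(\theta)\cdot(u(\theta)-w(\theta))+q(t)\cdot\dot Y(\theta)\le\pi(t)\cdot(u(\theta)-w(\theta))+K\rho(I)|u(\theta)-w(\theta)|.\tag{4.13}
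\]

By the definition of \(E\),

\[
\pi(t)\cdot(u(\theta)-w(\theta))\le\pi(t)\cdot(u(\theta)-w(t))+e .
\]

The first term on the right is nonpositive. If \(r<\infty\), it is at most \(-c|u(\theta)-w(t)|^r\) by \(r\)-convexity, and hence at most \(Ke-c|u(\theta)-w(\theta)|^r\) by (4.8). By Young's inequality, the right side of (4.13) is thus at most

\[
K\big(e+\rho(I)^{r'}\big)-c_0|u(\theta)-w(\theta)|^r .
\]

Here \(c_0>0\) is a fixed constant, and terms containing \(c_0\) are omitted when \(r=\infty\).

Let \([\,\cdot\,]_I\) denote the increment over \(I\), and define the additive interval function

\[
R(I)=\Phi_I(P)+c_0\int_I|u-w|^r\,d\theta+[q\cdot Y]_I .
\]

By (4.9), \([q\cdot Y]_I\) differs from \(q(t)\cdot[Y]_I\) by at most \(K\epsilon(e^{1/s'}+\rho(I))\). Integrating (4.13), we obtain

\[
R(I)\le K|I|\big(e+\rho(I)^{r'}\big)+K\epsilon\big(e^{1/s'}+\rho(I)\big).\tag{4.14}
\]

We also have the trivial bound

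\[
R(I)\le K(|I|+\epsilon).\tag{4.15}
\]

**Step 7** It remains to choose a partition of \(J\). Let \(L\ge0\) be the integer for which \(\eta=2^{-L}\) satisfies \(\frac12d^{1/r'}<\eta\le d^{1/r'}\). Since \(\epsilon=d^{1/r'+1/s}\),

\[
\eta^{r'}\le d,\qquad\epsilon\le2\eta\,d^{1/s}.\tag{4.16}
\]

For \(j=0,\dots,L\), put

\[
\ell_j=8^{-j}\eta,\qquad\Lambda_j=16^j,\qquad N_j=\frac1{\Lambda_j\ell_j}=\frac{2^{-j}}\eta\ge1 .
\]

The *cells of level \(j\)* are the nondegenerate intervals \(J\cap[i\ell_j,(i+1)\ell_j]\), with \(i\) an integer. All but at most two of them have length \(\ell_j\).

We begin by examining the cells of level \(0\). An examined cell of level \(j\) is *accepted* if it contains a \(\Lambda_j\)-regular point. Otherwise it is *rejected*, and if \(j<L\) its subcells of level \(j+1\) are examined. The accepted cells, together with the rejected cells of level \(L\), partition \(J\).

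The rejected cells of level \(j\) have total length at most \(6/\Lambda_j\), so there are at most \(6N_j+2\le8N_j\) of them. It follows that at most \(128N_j\) cells are examined at level \(j\). At level \(L\) there are at most eight rejected cells, of total length at most \(6\eta^4\le6d\). By (4.15), they contribute at most \(Kd\) to \(R(J)\).

In each accepted cell \(I\) of level \(j\), choose a \(\Lambda_j\)-regular point \(t\) and let \(e_I=\sup_{\theta\in I}E(t,\theta)\). Then \(\rho(I)\le\Lambda_j\ell_j=1/N_j\). Write \(\sum^{(j)}\) for summation over the accepted cells of level \(j\). By Lemma 4.1,

\[
{\sum}^{(j)}e_I\le K\big(N_j^{1-r'}+\Sigma\big).
\]

Since \(r'\le2\), it follows that

\[
{\sum}^{(j)}|I|\big(e_I+\rho(I)^{r'}\big)\le K\ell_j\big(N_j^{1-r'}+\Sigma\big)\le K4^{-j}\big(\eta^{r'}+\eta\Sigma\big).\tag{4.17}
\]

By Hölder's inequality, and since \(1/s+(1-r')/s'=\gamma\),

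\[
{\sum}^{(j)}e_I^{1/s'}\le KN_j^{1/s}\big(N_j^{1-r'}+\Sigma\big)^{1/s'}\le K\big(N_j^\gamma+N_j^{1/s}\Sigma^{1/s'}\big).
\]

As \(\gamma>0\), the right side decreases geometrically in \(j\). Using (4.16) and Young's inequality, we find

\[
\begin{aligned}
\epsilon\sum_j{\sum}^{(j)}e_I^{1/s'}&\le K\epsilon\big(\eta^{-\gamma}+\eta^{-1/s}\Sigma^{1/s'}\big)\\
&\le Kd^{1/s}\big(\eta^{r'/s'}+(\eta\Sigma)^{1/s'}\big)\le K(d+\eta\Sigma).
\end{aligned}\tag{4.18}
\]

Also \(\epsilon\sum\rho(I)\le2\epsilon\). Summing (4.14) over the accepted cells, with the help of (4.17) and (4.18), and adding the contribution of the rejected cells of level \(L\), we obtain \(R(J)\le K(d+\eta\Sigma)\).

Now \(|[q\cdot Y]_J|\le K\epsilon\). For \(r<\infty\) we also have \(\int_J|u-w|^r\ge\Sigma^r\), because \(|J|\le1\). Hence

\[
\Phi_J(P)\le Kd+K\eta\Sigma-c_0\Sigma^r .
\]

If \(r<\infty\), the last two terms add up to at most \(K\eta^{r'}\le Kd\), by Young's inequality. If \(r=\infty\), then \(\eta\le d\) and \(\Sigma\le\operatorname{diam}U\). In either case (4.7) holds, and (ii) is established. \(\square\)

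## References

Bettiol, P., Bressan, A. & Vinter, R. B. (2010) On trajectories satisfying a state constraint: \(W^{1,1}\) estimates and counterexamples. *SIAM J. Control Optim.* **48**, 4664–4679.

Bettiol, P., Frankowska, H. & Vinter, R. B. (2012) \(L^\infty\) estimates on trajectories confined to a closed subset. *J. Differential Equations* **252**, 1912–1933.

Björnestål, B. O. (1979) Local Lipschitz continuity of the metric projection operator. *Banach Center Publ.* **4**, 43–53.

Cannarsa, P. & Mendico, C. (2024) Rate of convergence for first-order singular perturbation problems: Hamilton–Jacobi–Isaacs equations and mean field games of acceleration. arXiv:2402.11521.

Clarke, F., Ledyaev, Yu. & de Pinho, M. d. R. (2011) An extension of the Schwarzkopf multiplier rule in optimal control. *SIAM J. Control Optim.* **49**, 599–610.

de Pinho, M. d. R., Vinter, R. B. & Zheng, H. (2001) A maximum principle for optimal control problems with mixed constraints. *IMA J. Math. Control Inform.* **18**, 189–205.

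Dontchev, A., Donchev, T. & Slavov, I. (1996) A Tikhonov-type theorem for singularly perturbed differential inclusions. *Nonlinear Anal.* **26**, 1547–1554.

Grammel, G. (2003) Averaging of multivalued differential equations. *Int. J. Math. Math. Sci.* **2003**(25), 1615–1622.

Han, Y. & Jang, J. (2023) Rate of convergence in periodic homogenization for convex Hamilton–Jacobi equations with multiscales. *Nonlinearity* **36**, 5279–5297.

Quincampoix, M. & Zhang, H. (1995) Singular perturbations in non-linear optimal control systems. *Differential Integral Equations* **8**, 931–944.

Schwarzkopf, A. B. (1976) Optimal controls with equality state constraints. *J. Optim. Theory Appl.* **19**, 455–468.

Veliov, V. M. (1989) Second order discrete approximations to strongly convex differential inclusions. *Systems Control Lett.* **13**, 263–269.

Veliov, V. M. (1997) A generalization of the Tikhonov theorem for singularly perturbed differential inclusions. *J. Dynam. Control Systems* **3**, 291–319.

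Vinter, R. B. (2000) *Optimal Control*. Boston: Birkhäuser.
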